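\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\title{Parameter-free Hedging with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decision-theoretic online learning with many actions and no known
horizon. The NormalHedge algorithm of Chaudhuri, Freund and Hsu competes with
the top $\epsilon$-quantile of the actions for every $\epsilon$ at once. The
best later guarantees of this kind have a leading constant twice as large as
the known lower bound.

We close this gap. We give an algorithm whose regret to the top
$\epsilon$-quantile is at most $\sqrt{(t/2)\ln(1/\epsilon)}+\frac34\sqrt t$,
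for all $t$, all $\epsilon$ and any number of actions. An additive term of
order $\sqrt t$ is necessary in such a bound. With one constant changed, the
algorithm has regret at most $\sqrt{(t/2)(\ln N+\ln\ln N+3)}$ to the best of
$N$ actions at every time $t$. We prove a lower bound which matches this
except for the value of the constant $3$.
\end{abstract}

\section{Introduction}

This paper concerns decision-theoretic online learning (DTOL), a model due to
Freund and Schapire~\cite{FS97}. In each round a learner spreads one unit of
weight over $N$ actions. Every action then receives a loss in $[0,1]$, and the
learner pays the weighted average. The \emph{regret} to an action is the
amount by which the learner's total loss exceeds that of the action.

If the number of rounds $T$ is known, the Hedge algorithm can be tuned to have
regret at most $\sqrt{(T/2)\ln N}$ to the best action, and the leading
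constant cannot be improved~\cite{CBFH97}. This tuning is wasteful when many
actions behave alike. Chaudhuri, Freund and Hsu~\cite{CFH09} therefore
proposed to measure the \emph{regret to the top $\epsilon$-quantile}, that is,
to the worst of the best $\epsilon N$ actions. Their main theorem bounds this
regret, for their algorithm NormalHedge, by
\begin{equation}\label{eq:cfh}
\sqrt{\Bigl(1+\ln\frac1\epsilon\Bigr)\Bigl(3(1+50\alpha)t
+\frac{16\ln^2N}{\alpha}\Bigl(\frac{10.2}{\alpha^2}+\ln N\Bigr)\Bigr)}
\end{equation}
for all $t$, all $\epsilon$ and all $0<\alpha\le1/2$.

Subsequent work removed the dependence on $N$ and lowered the constant. The
best bound we know of is
$\sqrt{2t\ln(1/\epsilon)}+O(\sqrt t)$~\cite{HLP24,ZCP22}, while the lower
bound is asymptotically $\sqrt{(t/2)\ln(1/\epsilon)}$~\cite{NBCOR21}. For the
best action alone, Cai et al.~\cite{Cai26} recently reached the optimal leading
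constant without knowing the horizon. Their bound is
$\sqrt{(t/2)\ln N}+O(\sqrt{t\ln\ln N})$, and their algorithm is tuned to $N$.

We present an algorithm, ShiftHedge, whose regret to the top
$\epsilon$-quantile is at most
\begin{equation}\label{eq:headline}
\sqrt{\frac t2\ln\frac1\epsilon}+\frac34\sqrt t
\end{equation}
\emph{for all $t$, $\epsilon$ and $N$ at once}. Thus the constant of optimally
tuned Hedge is available with no tuning at all. At $\epsilon=1/N$, the bound
also improves the error term of~\cite{Cai26}. We show that a bound which holds
for all $\epsilon$ and $N$ must contain an additive term of order $\sqrt t$.

A second question is exactly how much it costs not to know the horizon. We
show that, for large $N$, the smallest multiple of $\sqrt t$ that can be
guaranteed at all times as a bound on the regret to the best action is
\begin{equation}\label{eq:sharp}
\sqrt{\frac t2\bigl(\ln N+\ln\ln N+O(1)\bigr)}.
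\end{equation}
ShiftHedge attains this after one constant is changed. The lower bound comes
from a new adversary with weakly correlated actions. It shows in particular
that Hedge's fixed-horizon bound cannot hold at all times when $N$ is large.

Like NormalHedge, our algorithm assigns each action a potential that grows
roughly like $\exp(x^2/2c)$, and performs one line search per round.
NormalHedge takes $x$ to be the regret and searches for the scale $c$.
ShiftHedge fixes the scale and searches for the point from which $x$ is
measured. The regret to an action can change by anything in $[-1,1]$ in one
round, whereas its loss varies over an interval half as long. Our analysis
only pays for the shorter interval, and this is where the factor of two is
gained.

Our bounds are worst-case bounds in terms of $t$; they do not improve when the
losses have small variance. We also leave open the value of the $O(1)$ term
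in~\eqref{eq:sharp}.

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:example}
gives an example that explains the additive term in~\eqref{eq:headline}.
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis}
states the results and gives the main arguments, and Section~\ref{sec:proofs}
completes the proofs.

\section{Algorithm}\label{sec:alg}

\subsection{Setting}

There are $N\ge2$ actions. In round $t$ the learner chooses a probability
vector $(p_{1,t},\dots,p_{N,t})$ as a function of the earlier losses, and then
sees losses $\ell_{i,t}\in[0,1]$. It is convenient to work with the
\emph{gains} $g_{i,t}=1-2\ell_{i,t}\in[-1,1]$. The cumulative gains of action
$i$ and of the learner are
\[
G_{i,t}=\sum_{r=1}^t g_{i,r},\qquad
A_t=\sum_{r=1}^t\sum_{i=1}^N p_{i,r}g_{i,r}.
\]
The regret to action $i$, in units of loss, is
$R_{i,t}=\frac12(G_{i,t}-A_t)$.

For $0<\epsilon\le1$, the regret to the top $\epsilon$-quantile, written
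$R_t(\epsilon)$, is the $\lceil\epsilon N\rceil$-th largest of the $R_{i,t}$.
In~\cite{CFH09} the index is rounded down. To use that convention, replace
$\epsilon$ in our upper bounds by $\lfloor\epsilon N\rfloor/N$, which is at
least $\epsilon/2$ when $\epsilon\ge 1/N$. We write $[x]_+=\max\{x,0\}$.

\subsection{ShiftHedge}

Let
\[
h(x)=x\int_0^x e^{u^2/2}\,du-e^{x^2/2}.
\]
Then $h$ is even, $h(0)=-1$, $h'(x)=\int_0^xe^{u^2/2}\,du$ and
$h''(x)=e^{x^2/2}$. For $t\ge1$ we define a potential and its central
difference by
\[
\phi_t(x)=\sqrt t\;h\!\left(\frac{[x]_+}{\sqrt t}\right),\qquad
w_t(x)=\frac{\phi_t(x+1)-\phi_t(x-1)}2 .
\]
The function $\phi_t$ is convex and nondecreasing. It is taken
from~\cite{HLPR23,HLP24,ZCP22}.

The algorithm appears in Figure~\ref{fig:alg}. We state it for a prior
distribution $\pi$ with positive entries and a constant $\delta>0$. The
parameter-free algorithm of~\eqref{eq:headline} is the case $\pi_i=1/N$,
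$\delta=1$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
Start with $G_{i,0}=0$ for all $i$. In round $t=1,2,\dots$:
\begin{enumerate}
\item Find the shift $\theta_t\in\R$ for which
$\delta\sum_{i=1}^N\pi_i\,w_t(G_{i,t-1}-\theta_t)=1$.
\item Play $p_{i,t}=\delta\,\pi_i\,w_t(G_{i,t-1}-\theta_t)$.
\item Observe the losses and set $G_{i,t}=G_{i,t-1}+1-2\ell_{i,t}$.
\end{enumerate}
\end{minipage}}
\caption{The ShiftHedge algorithm.}\label{fig:alg}
\end{figure}

The function $w_t$ is continuous, vanishes on $(-\infty,-1]$, and increases
strictly to infinity on $[-1,\infty)$. Hence $\theta_t$ exists, is unique, and
can be located by a line search. Actions with $G_{i,t-1}\le\theta_t-1$ get
weight zero.

\section{An Illustrative Example}\label{sec:example}

Replacing every action by the same number of copies changes neither $\theta_t$
nor the loss of ShiftHedge with the uniform prior. The algorithm shares this
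property with NormalHedge. Copying only some of the actions is more revealing,
because it makes the guarantees for different quantiles compete.

Let half of the actions be copies of a single action whose gains are fair
random signs. Let the other half have independent fair signs as gains. Whatever
the learner does, $\E A_T=0$. For large $N$ and $T$ the two halves look as
follows.
\begin{itemize}
\item The copies all have gain about $\zeta\sqrt T$, where $\zeta$ is a standard
normal variable.
\item For small $\epsilon$, the independent half contains $\epsilon N$ actions
with gain at least about $\sqrt{2T\ln(1/\epsilon)}$. This value hardly
fluctuates.
\end{itemize}
A learner that guarantees
$R_T(\epsilon)\le\sqrt{(T/2)\ln(1/\epsilon)}+\frac\delta2\sqrt T$ must
therefore keep $A_T$ above about $-\delta\sqrt T$. To compete with the median
action, it must also gain a lot when $\zeta$ is large. Since $A_T$ has mean
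zero, these gains have to be paid for by losses on other outcomes, so $\delta$
cannot be zero. Theorem~\ref{thm:adapt} makes this precise. The constant
$\delta$ in ShiftHedge is exactly this allowance.

\section{Related work}\label{sec:related}

After~\cite{CFH09}, quantile bounds of order $\sqrt{t(1+\ln(1/\epsilon))}$
with no dependence on $N$ were obtained by defensive forecasting~\cite{CV10},
by coin betting~\cite{OP16}, and by following a regularized
leader~\cite{NBCOR21}. The last of these papers also proves the lower bound
with leading term $\sqrt{(t/2)\ln(1/\epsilon)}$. The leading term
$\sqrt{2t\ln(1/\epsilon)}$ was reached independently by Harvey, Liaw and
Portella~\cite{HLP24} and by Zhang, Cutkosky and Paschalidis~\cite{ZCP22}. Both
apply a potential built from $h$ to the regrets. Another line of work replaces
$t$ by a measure of variance~\cite{KvE15,FHPQW26}. Those bounds can be much
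smaller than ours on easy sequences, but are larger in the worst case.

For the best action and an unknown horizon, Hedge with a decreasing learning
rate achieves $\sqrt{t\ln N}$~\cite{CZ10}. Harvey, Liaw, Perkins and
Randhawa~\cite{HLPR23} found the exact constant for $N=2$. For large $N$, the
leading term $\sqrt{(t/2)\ln N}$ was obtained in~\cite{HLP24} when the gains
are independent Brownian motions. The same authors~\cite{HLP25} proved the
closely related inequality
$\E\|S_\tau\|_\infty\le(\frac32+\sqrt{(\ln N)/2})\,\E\sqrt\tau$ for stopped
martingales in $\R^N$ that start at zero and have increments in
$[-\frac12,\frac12]^N$. Cai et al.~\cite{Cai26} gave an algorithm with the
optimal leading term against an adversary, by aggregating copies of Hedge tuned
to a grid of horizons. They point out that no lower bound above
$\sqrt{(t/2)\ln N}$ was known for large $N$.

Several of our tools are borrowed. Besides the potential itself, the use of
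central differences as weights appears in~\cite{LS14,HLPR23,ZCP22}.
Normalizing by an additive shift is the method of implicitly normalized
forecasters~\cite{AB09}, and ShiftHedge is a close relative of the algorithm
of~\cite{NBCOR21}, which uses a root-logarithmic regularizer. Integrating
exponential potentials over the learning rate follows~\cite{CV10,KvE15}. The new
step in the upper bound is Lemma~\ref{lem:step} together with its use in
Lemma~\ref{lem:invariant}, where Hoeffding's lemma absorbs the movement of the
shift with no error term. Our lower bound, like that of~\cite{HLPR23}, stops a
martingale at a heavy-tailed random time. To our knowledge, the coupling of the
actions that produces the full $\ln\ln N$ term is new.

\section{Analysis}\label{sec:analysis}

\subsection{Main results}

The prior is uniform in the next two theorems.

\begin{theorem}\label{thm:main}
For every $N$, every loss sequence, every $t\ge1$ and every $0<\epsilon\le1$,
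ShiftHedge with $\delta=1$ satisfies
\[
R_t(\epsilon)\le\sqrt{\frac t2\ln\frac1\epsilon}+\frac34\sqrt t .
\]
Moreover, with any $0<\delta\le1$ it satisfies
\[
R_t(\epsilon)\le\sqrt{\frac t2\Bigl(L+\frac12\ln(4+L)\Bigr)}
+\frac\delta2\sqrt t,
\qquad\text{where } L=\ln\frac1{\delta\epsilon}.
\]
\end{theorem}

By the Cauchy--Schwarz inequality, the first bound is at most
$\sqrt{\frac{17}{16}\,t\,(1+\ln(1/\epsilon))}$. It is therefore smaller
than~\eqref{eq:cfh} for all values of the parameters. When only one quantile
matters, the additive term can be removed.

\begin{theorem}\label{thm:tuned}
Let $n\ge2$ be real, let $\gamma=\sqrt{2(\ln n+\ln\ln n+3)}$, and let
$\delta=n/h'(\gamma)$. For every $N$, every loss sequence and every $t\ge1$,
ShiftHedge satisfies
\[
R_t(1/n)\le\sqrt{\frac t2\,(\ln n+\ln\ln n+3)} .
\]
With $n=N$, this bounds the regret to the best action.
\end{theorem}

Our first lower bound shows that only the constant $3$ can be improved here.

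\begin{theorem}\label{thm:lower}
There are absolute constants $K$ and $N_0$ with the following property. For
every $N\ge N_0$ and every algorithm, there are losses in $\{0,1\}$ and a time
$t\ge1$ such that
\[
\max_iR_{i,t}\ge\sqrt{\frac t2\,(\ln N+\ln\ln N-K)} .
\]
\end{theorem}

By copying actions, the same lower bound with $n$ in place of $N$ holds for
$R_t(1/n)$ whenever the integer $n\ge N_0$ divides $N$.

The second lower bound concerns the additive term in Theorem~\ref{thm:main}. It
holds even if the horizon is known.

\begin{theorem}\label{thm:adapt}
Let $\psi:(0,1]\to\R$. Suppose that for every $N$ and $T$ some algorithm
guarantees $R_T(\epsilon)\le\frac12\psi(\epsilon)\sqrt T$ for all $\epsilon$ and
all loss sequences. Then, with $\zeta$ standard normal,
\[
\liminf_{\epsilon\to0}\Bigl(\psi(\epsilon)-\sqrt{2\ln(1/\epsilon)}\Bigr)
\ \ge\ \E\,[\zeta-\psi(1/2)]_+\ >\ 0 .
\]
\end{theorem}

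Since $\E[\zeta-x]_+\sim e^{-x^2/2}/(\sqrt{2\pi}\,x^2)$ as $x\to\infty$, making
the left side at most $\delta$ forces
$\psi(1/2)\ge\sqrt{2\ln(1/\delta)}-o(1)$ as $\delta\to0$. For the second bound
of Theorem~\ref{thm:main}, the left side equals $\delta$ and
$\psi(1/2)=\sqrt{2\ln(1/\delta)}+o(1)$. So this trade-off is also
asymptotically optimal.

\subsection{Regret bounds from the potential inequality}

For $t\ge1$, define the total potential
\[
\Phi_t=\theta_t+\delta\sum_{i=1}^N\pi_i\,\phi_t(G_{i,t}-\theta_t).
\]
We will show that $\Phi_t\le A_t$ at all times. We first turn this inequality
into a regret bound. For $y>0$ let
\[
k(y)=\frac1y\int_0^y(h')^{-1}(u)\,du,
\]
and let $k(0)=0$. The function $k$ is nonnegative and nondecreasing. The
function $y\mapsto\max_{x\ge0}(xy-h(x))$ equals $1$ at $y=0$ and has derivative
$(h')^{-1}(y)$. Hence
\begin{equation}\label{eq:conj}
\max_{x\ge0}\bigl(xy-h(x)\bigr)=1+y\,k(y)\qquad(y\ge0),
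\end{equation}
and the maximum is attained where $h'(x)=y$.

\begin{lemma}\label{lem:regret}
If $\Phi_t\le A_t$, then every probability vector $q$ satisfies
\[
\sum_iq_iR_{i,t}\le\frac{\sqrt t}2
\Bigl(\delta+\sum_iq_i\,k\Bigl(\frac{q_i}{\delta\pi_i}\Bigr)\Bigr).
\]
In particular, for the uniform prior,
$R_t(\epsilon)\le\frac{\sqrt t}2\bigl(\delta+k(1/(\delta\epsilon))\bigr)$.
\end{lemma}

\begin{proof}
Put $x_i=[G_{i,t}-\theta_t]_+/\sqrt t$ and $y_i=q_i/(\delta\pi_i)$. Then
\[
2\sum_iq_iR_{i,t}\le\sum_iq_iG_{i,t}-\Phi_t
\le\sqrt t\sum_i\delta\pi_i\bigl(x_iy_i-h(x_i)\bigr),
\]
and~\eqref{eq:conj} gives the first claim. For the second, take $q$ uniform on
the best $\lceil\epsilon N\rceil$ actions. Then
$R_t(\epsilon)\le\sum_iq_iR_{i,t}$ and $y_i\le1/(\delta\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:k}
For all $y>0$ we have $k(y)\le\frac12+\sqrt{2[\ln y]_+}$. For $y\ge1$ we also
have $k(y)^2\le2\ln y+\ln(4+\ln y)$.
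\end{lemma}

\begin{proof}
Write $k=k(y)$. On $[0,\infty)$ the function $h'$ is increasing and convex, so
its inverse is concave. Jensen's inequality gives $k\le(h')^{-1}(y/2)$, that is,
$2h'(k)\le y$. If $k>1/2$, then
\[
y\ge2\int_{k-1/2}^ke^{u^2/2}\,du\ge e^{(k-1/2)^2/2},
\]
which proves the first claim. For $y\ge1$, the first claim yields
\[
e^{k^2/2}=1+\int_0^kue^{u^2/2}\,du\le1+kh'(k)\le y\Bigl(1+\frac k2\Bigr)
\le y\Bigl(\frac54+\sqrt{\frac{\ln y}2}\Bigr)\le y\sqrt{4+\ln y}.
\]
Taking logarithms proves the second.
\end{proof}

\subsection{Bounds on the potential and proofs of
Theorems~\ref{thm:main} and~\ref{thm:tuned}}

Set $\theta_0=0$ and $\phi_0(0)=0$, so that $\Phi_0=0$. No other value of
$\phi_0$ is needed. In the next lemma, $\mu$ will be the change in the shift.
It is important that $\mu$ is unrestricted.

\begin{lemma}\label{lem:step}
Let $x,\mu\in\R$. If $t\ge2$, or if $t=1$ and $x+\mu=0$, then
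\[
\frac{1+\mu}2\,\phi_t(x+1)+\frac{1-\mu}2\,\phi_t(x-1)\le\phi_{t-1}(x+\mu).
\]
\end{lemma}

The proof is in Section~\ref{sec:step}.

\begin{lemma}\label{lem:invariant}
For any prior, any $\delta>0$ and any $t\geq 0$, ShiftHedge satisfies
$\Phi_t\le A_t$.
\end{lemma}

\begin{proof}
Fix $t\ge1$. Put $x_i=G_{i,t-1}-\theta_t$,
$\bar\phi_i=\frac12(\phi_t(x_i+1)+\phi_t(x_i-1))$ and
$\mu=\theta_t-\theta_{t-1}$. By convexity,
$\phi_t(x_i+g_{i,t})\le\bar\phi_i+g_{i,t}w_t(x_i)$. Since
$p_{i,t}=\delta\pi_iw_t(x_i)$, this gives
\[
\Phi_t\le\theta_t+\delta\sum_i\pi_i\bar\phi_i+(A_t-A_{t-1}).
\]
The weights sum to one, so
$\theta_t=\theta_{t-1}+\mu\delta\sum_i\pi_iw_t(x_i)$. By Lemma~\ref{lem:step},
\[
\theta_t+\delta\sum_i\pi_i\bar\phi_i
=\theta_{t-1}+\delta\sum_i\pi_i\bigl(\bar\phi_i+\mu w_t(x_i)\bigr)
\le\theta_{t-1}+\delta\sum_i\pi_i\phi_{t-1}(x_i+\mu)=\Phi_{t-1}.
\]
Here we used $x_i+\mu=G_{i,t-1}-\theta_{t-1}$, which is zero when $t=1$. Thus
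$\Phi_t-A_t$ is nonincreasing, and it starts at zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:regret} and~\ref{lem:invariant} give
$R_t(\epsilon)\le\frac{\sqrt t}2(\delta+k(y))$ with $y=1/(\delta\epsilon)\ge1$.
The two estimates of Lemma~\ref{lem:k} give the two claims.
\end{proof}

The same proof handles a general prior. Since
$\sum_iq_i[\ln(q_i/\pi_i)]_+\le\mathrm{KL}(q\|\pi)+1/e$, Jensen's inequality
shows that with $\delta=1$, for all $q$ and $t$,
\[
\sum_iq_iR_{i,t}\le\sqrt{\frac t2\Bigl(\mathrm{KL}(q\|\pi)+\frac1e\Bigr)}
+\frac34\sqrt t .
\]

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Let $y=n/\delta=h'(\gamma)$. By~\eqref{eq:conj},
$k(y)=\gamma-(h(\gamma)+1)/y$. Hence
\[
R_t(1/n)\le\frac{\sqrt t}2\bigl(\delta+k(y)\bigr)
=\frac{\sqrt t}2\Bigl(\gamma+\frac{n-h(\gamma)-1}y\Bigr),
\]
and it suffices to show that $h(\gamma)+1\ge n$. Let $z=\gamma^2/2$. Integrating
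the power series of $h''$ twice gives
\[
h(\gamma)+1=\sum_{j\ge0}\frac{z^{j+1}}{(j+1)!\,(2j+1)}
\ge\sum_{j\ge0}\frac{z^{j+1}}{2\,(j+2)!}=\frac{e^z-1-z}{2z}.
\]
For $n\ge2$ we have $1\le z\le2\ln n+2\le5\ln n$. Therefore
$e^z=e^3n\ln n\ge4nz\ge2nz+1+z$, as required.
\end{proof}

\subsection{The adversary and proof of Theorem~\ref{thm:lower}}
\label{sec:adversary}

In the proof of Theorem~\ref{thm:lower} and its lemmas, $N$ exceeds a
sufficiently large absolute constant. The letters $c$ and $C$ denote positive
absolute constants that may change from line to line. Put
\[
\lambda=\sqrt{2\ln N},\qquad s_0=\lceil\lambda^6\rceil,\qquad
s_1=\lfloor N^{1/10}\rfloor .
\]

The adversary first draws a sequence $b=(b_1,b_2,\dots)$ of independent fair
signs. Let $B_t=1+b_1+\dots+b_t$, and let $\sigma$ be the first time at which
$B_t=0$. Almost surely, $\sigma$ is finite and odd. Given $b$ and the earlier
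gains, the gains $g_{i,t+1}\in\{-1,1\}$ are drawn independently, with means
$\rho_{i,t}b_{t+1}$, where
\begin{equation}\label{eq:rho}
\rho_{i,t}=
\begin{cases}
\min\Bigl\{\dfrac12,\ \dfrac t{G_{i,t}B_t}\Bigr\}
&\text{if } i\le N/2,\ t<\sigma \text{ and } 0<G_{i,t}<\lambda\sqrt t/16,\\[2mm]
0&\text{otherwise.}
\end{cases}
\end{equation}
Given $b$, the $N$ sequences of gains are independent. Let $\mathcal F_t$ be
generated by the signs and gains of the first $t$ rounds. Given $\mathcal F_t$,
each $g_{i,t+1}$ is a fair sign. So each $G_{i,t}$ is a simple random walk, and
$A_t$ is a martingale for every algorithm.

The time $\sigma$ divides the game into two phases. In the first phase, half of
the actions are coupled to $B$. In the second, all gains are independent fair
signs, and the adversary waits for a good moment to stop. Each phase will
contribute $\ln\lambda=\frac12\ln\ln N+O(1)$ to the bound.

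For odd $s$, let $\Pb_s$ and $\E_s$ denote probability and expectation given
$\sigma=s$, and let $\|X\|=(\E_s|X|^{5/2})^{2/5}$. For $0\le t<s$ put
\[
a_t=\E_s[b_{t+1}\mid\mathcal F_t],\qquad d_t=\min\{t+1,\,s-t\}.
\]
The first lemma collects facts about the conditioned walk.

\begin{lemma}\label{lem:walk}
For every odd $s$ we have $cs^{-3/2}\le\Pb(\sigma=s)\le Cs^{-3/2}$. For
$0\le t<s$, the variable $a_t$ is determined by $B_t$ and $s-t$, and
\[
\|B_t\|\le C\sqrt{d_t},\qquad
\|1/B_t\|+\|a_t\|\le\frac C{\sqrt{d_t}},\qquad
\|a_t-1/B_t\|\le\frac{C\sqrt{d_t}}{s-t}.
\]
For $t\le s$ we have $\sum_{r<t}\|a_r\|\le C\sqrt t$ and $\E_s|A_t|\le C\sqrt t$.
\end{lemma}

For a learning rate $\eta>0$ define
\[
Z_{i,t}(\eta)=\frac{e^{\eta G_{i,t}}}{(\cosh\eta)^t}
=\prod_{r=1}^t(1+g_{i,r}\tanh\eta),\qquad
\bar Z_t(\eta)=\frac1N\sum_{i=1}^NZ_{i,t}(\eta).
\]
Let $I_s=[\lambda/(4\sqrt s),\,\lambda/(2\sqrt s)]$, and let
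$\langle\cdot\rangle$ denote the average over $\eta$ uniform in $I_s$. Without
conditioning, $\bar Z_t(\eta)$ has mean one. The coupling is designed to make it
of order at least $\lambda$ at the end of the first phase.

\begin{lemma}\label{lem:first}
There is an absolute constant $C_1>0$ such that, for all odd $s\in(s_0,s_1]$ and
all $\eta\in I_s$,
\[
\E_s\ln\bar Z_s(\eta)\ge\ln\lambda-C_1 .
\]
\end{lemma}

The second phase turns this average into a lead for a single action.

\begin{lemma}\label{lem:second}
There is an absolute constant $C_2$ for which the following holds. Let
$s\in(s_0,s_1]$ be odd, and put
\[
\Lambda=\ln(N\lambda^2)-C_2,\qquad
\vartheta=\frac{\langle\ln(\bar Z_s(\eta)/\lambda)\rangle}{\langle\eta\rangle}.
\]
Under $\Pb_s$ there are a stopping time $\tau\ge s$ with $\E_s\tau<\infty$ and a
random variable $Y\ge0$ with $\E_sY\le4$ such that
\[
\max_iG_{i,\tau}\ge\sqrt{2\Lambda\tau}+\vartheta-\frac{4Y\sqrt s}\lambda .
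\]
\end{lemma}

These three lemmas are proved in Section~\ref{sec:proofs}. Together they show
that an algorithm with too little regret could profit from a fair game.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=4C_1+17$. Suppose that some algorithm guarantees
\begin{equation}\label{eq:suppose}
\max_iG_{i,t}-A_t\le\bigl(\sqrt{2\Lambda}-M/\lambda\bigr)\sqrt t
\end{equation}
for all $t\ge1$ and all gains in $\{-1,1\}$. Run it against the adversary above,
and fix an odd $s\in(s_0,s_1]$. By Lemma~\ref{lem:second} and $\tau\ge s$, almost
surely under $\Pb_s$,
\[
A_\tau\ge\vartheta+(M-4Y)\frac{\sqrt s}\lambda .
\]
Lemma~\ref{lem:first} gives $\E_s\vartheta\ge-4C_1\sqrt s/\lambda$. Under
$\Pb_s$, the process $(A_t)_{t\ge s}$ is a martingale with bounded increments,
and $\E_s\tau<\infty$. By optional stopping,
$\E_sA_s=\E_sA_\tau\ge\sqrt s/\lambda$. Summing over $s$ with
Lemma~\ref{lem:walk}, we get
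\[
\E[A_\sigma;\ s_0<\sigma\le s_1]
\ge\frac c\lambda\sum_{\substack{s_0<s\le s_1\\ s\text{ odd}}}\frac1s
\ge\frac{c\ln N}\lambda\ge c\lambda .
\]
On the other hand, optional stopping between the times $s_0$ and
$\min\{\sigma,s_1\}$, on the event $\{\sigma>s_0\}$, gives
\[
\E[A_\sigma;\ s_0<\sigma\le s_1]
=\E[A_{s_0};\ \sigma>s_0]-\E[A_{s_1};\ \sigma>s_1].
\]
The right side is at most $C$, because for every $t\ge1$ Lemma~\ref{lem:walk}
gives
\[
\E[\,|A_t|;\ \sigma>t]=\sum_{s>t}\Pb(\sigma=s)\,\E_s|A_t|
\le C\sqrt t\sum_{s>t}s^{-3/2}\le C .
\]
For large $N$ this is a contradiction. Hence~\eqref{eq:suppose} fails for some
gains and some $t$. Finally, $\sqrt{2\Lambda}-M/\lambda$ is positive and
$\sqrt{2\Lambda}\le2\lambda$, so
\[
\bigl(\sqrt{2\Lambda}-M/\lambda\bigr)^2\ge2\Lambda-4M
\ge2(\ln N+\ln\ln N-C_2-2M).
\]
The theorem follows with $K=C_2+2M$.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

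\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

For $t>0$ let $H_t(x)=\sqrt t\,h(x/\sqrt t)$. Then
\begin{equation}\label{eq:mixture}
H_t(x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty
\frac{e^{-\eta^2t/2}\cosh(\eta x)-1}{\eta^2}\,d\eta .
\end{equation}
Indeed, both sides are even in $x$ and have second derivative
$t^{-1/2}e^{x^2/2t}$, and integration by parts shows that both equal $-\sqrt t$
at $x=0$. Formula~\eqref{eq:mixture} also holds at $t=x=0$ if we set $H_0(0)=0$.

Let $\xi$ be a random variable with mean zero that takes finitely many values in
an interval of length $2$. Hoeffding's lemma states that
$\E e^{\eta\xi}\le e^{\eta^2/2}$ for all real $\eta$. Hence
$\E\cosh(\eta(y+\xi))\le e^{\eta^2/2}\cosh(\eta y)$, and~\eqref{eq:mixture} gives
$\E H_t(y+\xi)\le H_{t-1}(y)$. This holds for all $y$ if $t\ge2$, and for $y=0$
if $t=1$. Since $\phi_t$ is nondecreasing and $\phi_t\le H_t$, in the same cases
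\begin{equation}\label{eq:super}
\E\phi_t(y+\xi)\le\E H_t([y]_++\xi)\le H_{t-1}([y]_+)=\phi_{t-1}(y).
\end{equation}

Take $y=x+\mu$. If $|\mu|\le1$, let $\xi=\pm1-\mu$ with probability
$(1\pm\mu)/2$. Then~\eqref{eq:super} is the claim.

If $|\mu|>1$, consider the line that meets the graph of $\phi_t$ at $x-1$ and
$x+1$. The left side of the claim is the value of this line at $y$. Since $y$
lies outside $[x-1,x+1]$ and $\phi_t$ is convex, this value is at most
$\phi_t(y)$. Now apply~\eqref{eq:super} with $\xi=0$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

Let $F_n(x)$ be the probability that a simple random walk started at $x\ge1$
first reaches zero at step $n$. The first passage formula
\cite[Chapter~III]{Feller} states that
\[
F_n(x)=\frac xn\binom n{(n+x)/2}2^{-n}
\]
if $x\le n$ and $n+x$ is even, and $F_n(x)=0$ otherwise. By Stirling's formula,
$F_n(x)\le Cxn^{-3/2}e^{-cx^2/n}$, and $F_s(1)\ge cs^{-3/2}$ for odd $s$. This
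proves the claim about $\Pb(\sigma=s)=F_s(1)$.

Reversing time shows that $\Pb(B_t=x,\ \sigma>t)=2F_{t+1}(x)$. The larger of
$t+1$ and $s-t$ is at least $s/2$. Therefore, for $x\ge1$,
\[
\Pb_s(B_t=x)=\frac{2F_{t+1}(x)F_{s-t}(x)}{F_s(1)}
\le Cx^2d_t^{-3/2}e^{-cx^2/d_t}.
\]
Summing against $x^{5/2}$ and $x^{-5/2}$ gives $\|B_t\|\le C\sqrt{d_t}$ and
$\|1/B_t\|\le C/\sqrt{d_t}$.

Let $n=s-t$ and $x=B_t$. The signs after round $t$ are independent of
$\mathcal F_t$ under $\Pb$. So for $n\ge2$,
\[
a_t=\frac{F_{n-1}(x+1)}{F_n(x)}-1=\frac{(x+1)(n-x)}{x(n-1)}-1
=\frac1x-\frac{x^2-1}{x(n-1)} .
\]
For $n=1$ we have $x=1$ and $a_t=-1$. In both cases
$|a_t-1/B_t|\le2B_t/(s-t)$. This gives the bounds on $\|a_t-1/B_t\|$ and
$\|a_t\|$. Also, for $t\le s$,
\begin{equation}\label{eq:dsum}
\sum_{r<t}d_r^{-1/2}\le\sum_{r<t}\bigl((r+1)^{-1/2}+(t-r)^{-1/2}\bigr)
\le4\sqrt t,
\end{equation}
so $\sum_{r<t}\|a_r\|\le C\sqrt t$.

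Finally, $\E_s[g_{i,r+1}\mid\mathcal F_r]=\rho_{i,r}a_r$. Under $\Pb_s$, the
process $A_t$ is thus the sum of a martingale with increments bounded by $2$ and
a term of absolute value at most $\sum_{r<t}|a_r|$. Hence
$\E_s|A_t|\le C\sqrt t$. \qed

\subsection{Proof of Lemma~\ref{lem:first}}

The idea is as follows. The average $\bar Z_t(\eta)$ is dominated by actions
with $G_{i,t}\approx\eta t$. For these, \eqref{eq:rho} gives
$\eta\rho_{i,t}\approx1/B_t$, so the average is multiplied in each round by about
$1+b_{t+1}/B_t=B_{t+1}/B_t$. This continues from time about $s/\lambda^2$ to a
time of order $s$, during which $B_t$ grows by a factor of order $\lambda$. The
proof has four steps.

Put $\kappa=\tanh\eta$. Since $s>\lambda^6$ and $N$ is large,
\begin{equation}\label{eq:kappa}
\eta\le\lambda^{-2}/2,\qquad \lambda/5\le\kappa\sqrt s\le\lambda/2,\qquad
\kappa^3s\le1 .
\end{equation}
In the first three steps we consider only action $1$ and omit its index. Let
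$m=\E_s[Z_{1,s}(\eta)\mid b]$ and $y_t=\kappa\rho_t$. We will show that
$\E_s\ln m\ge\ln\lambda-C$.

\paragraph{Step 1: a change of measure.}
Define a law $\Q$ as follows. The sequence $b$ is distributed as under $\Pb_s$.
Given $b$ and the earlier gains, $g_{t+1}$ takes the value $u\in\{-1,1\}$ with
probability
\[
\frac{1+u\rho_tb_{t+1}}2\cdot\frac{1+\kappa u}{1+y_tb_{t+1}} .
\]
These two probabilities sum to one. Multiplying them along a path shows that
\[
m=\E_\Q\Bigl[\,\prod_{t<s}(1+y_tb_{t+1})\Bigm| b\Bigr].
\]
Given $b$, the $\Q$-law of the first $t$ gains depends only on $b_1,\dots,b_t$.
So under $\Q$ the mean of $b_{t+1}$ given the first $t$ rounds is still $a_t$.
Apply Jensen's inequality, the bound $\ln(1+z)\ge z-z^2/2-|z|^3$ for
$|z|\le1/2$, and~\eqref{eq:kappa}. We obtain
\begin{equation}\label{eq:growth}
\E_s\ln m\ge\sum_{t<s}\E_\Q\Bigl[y_ta_t-\frac{y_t^2}2\Bigr]-1 .
\end{equation}
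In Steps 2 and 3, $\|\cdot\|$ is the $L^{5/2}$ norm under $\Q$. For functions of
$b$ it agrees with the norm in Lemma~\ref{lem:walk}.

\paragraph{Step 2: under $\Q$, the gain $G_t$ stays close to $\kappa t$.}
Given the first $t$ rounds and $b_{t+1}$, the mean of $g_{t+1}$ is
\[
\frac{\kappa+\rho_tb_{t+1}}{1+\kappa\rho_tb_{t+1}}
=\kappa+\omega_t\bigl(\rho_tb_{t+1}-\kappa\rho_t^2\bigr),
\qquad\text{where }\omega_t=\frac{1-\kappa^2}{1-\kappa^2\rho_t^2}\in[0,1].
\]
Averaging over $b_{t+1}$ replaces it by $a_t$. Hence
\begin{equation}\label{eq:decomp}
G_t=\kappa t-\sum_{r<t}\omega_r\kappa\rho_r^2+U_t,
\end{equation}
where $U_t$ is the sum of $\sum_{r<t}\omega_r\rho_ra_r$ and a martingale with
increments bounded by $2$. Lemma~\ref{lem:walk} and Azuma's inequality give
$\|U_t\|\le C\sqrt t$.

For $1\le t<s$, let $D_t$ be the event that $|G_t-\kappa t|>\kappa t/2$. Since
$\rho_r\le1/2$, the sum in~\eqref{eq:decomp} lies in $[0,\kappa t/4]$. So $D_t$
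implies $|U_t|>\kappa t/4$, and Markov's inequality gives
\begin{equation}\label{eq:bad}
\Q(D_t)\le C(\kappa^2t)^{-5/4}.
\end{equation}
Outside $D_t$, \eqref{eq:rho} and~\eqref{eq:kappa} have three consequences.
\begin{enumerate}
\item[(i)] For every $t$, we have $y_t\le2/B_t$.
\item[(ii)] If $t\ge s/2$, then $G_t\ge\kappa t/2\ge\lambda\sqrt t/16$, so
$y_t=0$.
\item[(iii)] If $t\le s/256$, then $0<G_t\le3\kappa t/2<\lambda\sqrt t/16$, so
$y_t=\min\{\kappa/2,\ \kappa t/(G_tB_t)\}$.
\end{enumerate}
On $D_t$ we use $y_t\le\kappa$, and note that
$\|\kappa\mathbf 1_{D_t}\|\le C/\sqrt t$ by~\eqref{eq:bad}. Combining this with
(i), (ii) and Lemma~\ref{lem:walk} gives the first bound in
\begin{equation}\label{eq:norms}
\|y_t\|\le\frac C{\sqrt t},\qquad\|G_t-\kappa t\|\le C\sqrt t
\qquad(1\le t<s).
\end{equation}
The second follows from the first and~\eqref{eq:decomp}, because
$\omega_r\kappa\rho_r^2\le y_r$ and $y_0=0$.

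\paragraph{Step 3: the sum in~\eqref{eq:growth}.}
For large $N$ we have $\kappa^{-2}\le s/512$. We split the rounds into three
ranges.

The rounds $t<\kappa^{-2}$ contribute at least $-C$. This follows from
$y_t\le\kappa$ and $\sum_{t<\kappa^{-2}}\|a_t\|\le C/\kappa$.

A round $t>s/256$ contributes at least $-C/\sqrt{sd_t}-C/s$, by~\eqref{eq:norms}
and Lemma~\ref{lem:walk}. By~\eqref{eq:dsum}, these rounds also contribute at
least $-C$ in total.

It remains to treat $\kappa^{-2}\le t\le s/256$. With $v_t=1/B_t$, write
\begin{equation}\label{eq:three}
y_ta_t-\frac{y_t^2}2
=\Bigl(v_ta_t-\frac{v_t^2}2\Bigr)+(y_t-v_t)(a_t-v_t)-\frac{(y_t-v_t)^2}2 .
\end{equation}
We sum the expectations of the three terms over this range.

For the first term, use $\ln(1+z)\le z-z^2/2+z^3/3$ for $z>-1$, with
$1+z=1+v_tb_{t+1}=B_{t+1}/B_t$. Since
$\E_\Q v_t^3\le\E_\Q v_t^{5/2}\le Ct^{-5/4}$,
\[
\E_\Q\Bigl[v_ta_t-\frac{v_t^2}2\Bigr]
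\ge\E_\Q\ln B_{t+1}-\E_\Q\ln B_t-Ct^{-5/4}.
\]
Jensen's inequality and the bounds on $\|B_t\|$ and $\|1/B_t\|$ give
$|\E_\Q\ln B_t-\frac12\ln t|\le C$ for $1\le t\le s/2$. The sum telescopes, and
is at least $\frac12\ln(\kappa^2s)-C\ge\ln\lambda-C$.

The expectation of the second term is at most
$\|y_t-v_t\|\,\|a_t-v_t\|\le C/s$ in absolute value. Its sum is at least $-C$.

For the third term, put
\[
\xi_t=\min\Bigl\{1,\ \frac{2|G_t-\kappa t|}{\kappa t}+\frac{4v_t}\kappa\Bigr\}.
\]
We claim that
\[
(y_t-v_t)^2\le v_t^2\xi_t^2+\kappa^2\mathbf 1_{D_t}.
\]
On $D_t$ we have $\xi_t=1$ and $0\le y_t\le\kappa$, so the claim holds. Outside
$D_t$, (i) gives $|y_t-v_t|\le v_t$, which settles the case $\xi_t=1$. If
$\xi_t<1$, then $v_t<\kappa/4$, and (iii) gives $y_t=v_t\kappa t/G_t$. Hence
$|y_t-v_t|=v_t|G_t-\kappa t|/G_t\le v_t\xi_t$. This proves the claim.

By~\eqref{eq:norms} and Lemma~\ref{lem:walk}, $\|\xi_t\|\le C(\kappa^2t)^{-1/2}$.
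We apply H\"older's inequality with exponents $5/4$ and $5$, and use
$\xi_t^{10}\le\xi_t^{5/2}$ and~\eqref{eq:bad}:
\[
\E_\Q(y_t-v_t)^2\le\|v_t\|^2\,\|\xi_t\|^{1/2}+\kappa^2\,\Q(D_t)
\le\frac Ct\,(\kappa^2t)^{-1/4}.
\]
The sum of the right side over $t\ge\kappa^{-2}$ is at most $C$. Adding the three
ranges in~\eqref{eq:growth} gives $\E_s\ln m\ge\ln\lambda-C$.

\paragraph{Step 4: from one action to the average.}
Write $\bar Z=\bar Z_s(\eta)$ and $\bar m=\E_s[\bar Z\mid b]$. Given $b$, the
variable $Z_{i,s}(\eta)$ has mean $m$ for $i\le N/2$, and mean $1$ otherwise. So
$\bar m\ge\max\{m/3,\,1/2\}$. Under $\Pb$, each $G_{i,t}$ is a simple random
walk. Therefore
\[
\E_sZ_{i,s}(\eta)^2\le\frac{(1+\kappa^2)^s}{\Pb(\sigma=s)}
\le Cs^{3/2}e^{\lambda^2/4}\le CN^{13/20}.
\]
The actions are independent given $b$, and $\bar m/2\ge1/4$. Applying
Chebyshev's inequality given $b$, and then averaging over $b$, we get
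$\Pb_s(\bar Z<\bar m/2)\le CN^{-7/20}$.

Both $\bar Z$ and $\bar m$ lie in $[(1-\kappa)^s,(1+\kappa)^s]$, so
$|\ln\bar Z-\ln\bar m|\le2\eta s\le N^{1/10}$ always holds. It follows that
\[
\E_s\ln\bar Z\ge\E_s\ln\bar m-\ln2-CN^{-1/4}\ge\E_s\ln m-C\ge\ln\lambda-C .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

We work under $\Pb_s$. The variable $\vartheta$ is determined by the first $s$
rounds, and all later gains are independent fair signs. For $t\ge s$ put
\[
X_{i,t}=\bigl\langle e^{-\eta\vartheta}Z_{i,t}(\eta)\bigr\rangle,\qquad
S_t=\sum_iX_{i,t},\qquad u_{i,t}=\frac{X_{i,t}}{S_t}.
\]
By Jensen's inequality and the definition of $\vartheta$,
\begin{equation}\label{eq:start}
S_s=N\bigl\langle e^{-\eta\vartheta}\bar Z_s(\eta)\bigr\rangle\ge N\lambda .
\end{equation}
Let $\tau$ be the first time $t\ge s$ at which $\max_iu_{i,t}>1/8$, and let
$Y=[\ln(S_s/S_\tau)]_+$. We first bound the expectations of $\tau$ and $Y$, and
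then the gain of the leading action.

We have $X_{i,t+1}=X_{i,t}(1+\kappa_{i,t}g_{i,t+1})$, where $\kappa_{i,t}$ is an
$\mathcal F_t$-measurable weighted average of $\tanh\eta$ over $I_s$. In
particular $\kappa_0\le\kappa_{i,t}\le1/2$, where
$\kappa_0=\tanh(\lambda/(4\sqrt s))>0$. Thus $S_{t+1}=S_t(1+\Delta_t)$, where
\[
\Delta_t=\sum_iu_{i,t}\kappa_{i,t}g_{i,t+1},\qquad |\Delta_t|\le\frac12 .
\]
Given $\mathcal F_t$, the variable $\Delta_t$ has mean zero and variance
$\nu_t=\sum_iu_{i,t}^2\kappa_{i,t}^2$.

Let $V_t=\sum_iu_{i,t}^2\in[0,1]$. Since $(1+\Delta_t)^{-2}\ge1-2\Delta_t$, on the
event $\{t<\tau\}$ we have
\begin{align*}
\E_s[V_{t+1}\mid\mathcal F_t]
&\ge\sum_iu_{i,t}^2\,
\E_s\bigl[(1+\kappa_{i,t}g_{i,t+1})^2(1-2\Delta_t)\bigm|\mathcal F_t\bigr]\\
&=V_t+\sum_iu_{i,t}^2\kappa_{i,t}^2(1-4u_{i,t})\ \ge\ V_t+\frac{\nu_t}2 .
\end{align*}
Summing over $t$ gives $\E_s\sum_{s\le t<\tau}\nu_t\le2$. As
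$\nu_t\ge\kappa_0^2/N$, this shows that $\E_s\tau<\infty$. Next,
$\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and martingale increments are orthogonal.
Hence
\[
\E_sY\le\E_s\Bigl|\sum_{s\le t<\tau}\Delta_t\Bigr|
+\E_s\sum_{s\le t<\tau}\Delta_t^2\le\sqrt2+2\le4 .
\]

Now let $J$ be an action with $u_{J,\tau}>1/8$. By~\eqref{eq:start},
\begin{equation}\label{eq:leader}
X_{J,\tau}\ge N\lambda e^{-Y}/8 .
\end{equation}
Put $\beta=1-\lambda^{-4}$. On $I_s$ we have $\eta\le\lambda^{-2}/2$, so
$\ln\cosh\eta\ge\eta^2/2-\eta^4/12\ge\beta\eta^2/2$. Therefore
$X_{J,\tau}\le\langle e^{\Gamma(\eta)}\rangle$, where
\[
\Gamma(\eta)=\eta(G_{J,\tau}-\vartheta)-\beta\tau\eta^2/2 .
\]
Let $\eta_*$ maximize this concave quadratic over $I_s$. Then
$\Gamma(\eta)\le\Gamma(\eta_*)-\beta\tau(\eta-\eta_*)^2/2$ on $I_s$. Since $I_s$
has length $\lambda/(4\sqrt s)$ and $\tau\ge s$,
\[
X_{J,\tau}\le e^{\Gamma(\eta_*)}\,\frac{4\sqrt s}\lambda
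\sqrt{\frac{2\pi}{\beta\tau}}\le\frac C\lambda\,e^{\Gamma(\eta_*)} .
\]
Comparing with~\eqref{eq:leader} gives $\Gamma(\eta_*)\ge\Lambda'-Y$, where
$\Lambda'=\ln(N\lambda^2)-C>0$. We solve for $G_{J,\tau}$ and use the inequality
of arithmetic and geometric means:
\[
G_{J,\tau}\ge\vartheta+\frac{\Lambda'}{\eta_*}+\frac{\beta\tau\eta_*}2
-\frac Y{\eta_*}
\ge\vartheta+\sqrt{2\beta\Lambda'\tau}-\frac{4Y\sqrt s}\lambda .
\]
For large $N$ we have $\beta\Lambda'\ge\Lambda'-1$, so the lemma holds with
$\Lambda=\Lambda'-1$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Fix $0<\epsilon<1/2$, let $N$ be even, and use the gains of
Section~\ref{sec:example}. Let $\zeta_T\sqrt T$ be the cumulative gain of the
copied action. Let $W\sqrt T$ be the $\lceil\epsilon N\rceil$-th largest
cumulative gain among the $N/2$ independent actions. The guarantees for the
quantiles $1/2$ and $\epsilon$ imply
\[
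\frac{A_T}{\sqrt T}\ge\max\bigl\{\zeta_T-\psi(1/2),\ W-\psi(\epsilon)\bigr\}.
\]
The left side has mean zero.

Let $T\to\infty$ and then $N\to\infty$. By the central limit theorem and the law
of large numbers, $(\zeta_T,W)$ converges in distribution to $(\zeta,z)$, where
the constant $z$ satisfies $\Pb(\zeta>z)=2\epsilon$. At least
$\min\{\epsilon,\frac12-\epsilon\}N$ of the independent actions have
$|G_{i,T}|\ge|W|\sqrt T$. So $\E W^2$ is bounded in $N$ and $T$, as is
$\E\zeta_T^2=1$, and the expectations converge too. With $x=\psi(\epsilon)-z$, we
obtain
\[
0\ge\E\max\{\zeta-\psi(1/2),\,-x\}=-x+\E[\zeta-\psi(1/2)+x]_+ .
\]
This shows first that $x\ge0$, and then that $x\ge\E[\zeta-\psi(1/2)]_+$. Since
$z-\sqrt{2\ln(1/\epsilon)}\to0$ as $\epsilon\to0$, the theorem follows. \qed

\end{document}
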